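\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\title{Hybrid entropies: a trimming axiomatics and its general solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We replace the chain rule in the Jizba--Arimitsu axioms by additivity for
independent experiments and a trimming inequality: ruling out the least probable
outcome lowers the entropy by at least the information this conveys. We show that
every continuous, symmetric, additive entropy of strictly positive distributions
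which obeys this inequality and never exceeds $-\ln\min_k p_k$ is a unique
probability mixture of Acz\'el--Dar\'oczy entropies, the additive forms of the
hybrid entropies. We also find the mixtures allowed by Khinchin's continuity,
maximality and expansibility axioms. For $q\ge1$, the values on two differently
biased coins single out the hybrid entropy of order $q$ among the resulting
solutions.
\end{abstract}

\section{Introduction}\label{s:intro}

Khinchin~\cite{Kh} derived Shannon's entropy from continuity, maximality,
expansibility and a chain rule. The best known generalized entropies keep the
first three requirements and modify the last. A change of the mean in the
conditional entropy gives R\'enyi's entropy~\cite{Re,JA0}, and a change of the
addition law gives that of Tsallis~\cite{Ts,Abe}. Jizba and Arimitsu~\cite{JA}
made both changes at once and arrived at a new functional $\cD_q$, now called the
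hybrid entropy. It later emerged that $\cD_q$ does not solve the axioms from which
it was derived. It has the required composition law for independent experiments,
but for $q\neq1$ the chain rule fails in general~\cite{IS1,JK2}.

A more recent line of work dispenses with chain rules. It asks only for additivity
on independent experiments and for Schur concavity, and it finds that the
solutions are the mixtures of R\'enyi entropies~\cite{MPST1,GT,RHT}. The hybrid
entropy is left out here as well, because it is not Schur concave for $q\ne1$.

Yet every R\'enyi entropy is itself an average of hybrid entropies, once these are
written in additive form. The hybrid entropies thus look like the more elementary
objects. This raises a question that we have not found in the literature.
\emph{Is there a natural axiomatics, prescribing no functional form, whose
solutions are exactly the mixtures of hybrid entropies?} In this paper we show
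that there is. Apart from symmetry, continuity, additivity and an upper bound, all
that is needed is one inequality concerning the least probable outcome.

\section{R\'enyi entropies: constituents of Schur--concave information}\label{s:renyi}

For a distribution $\cP=\{p_1,\ldots,p_n\}$ put $Z(t)=\sum_k p_k^t$. Here and
below, sums run over the $p_k>0$. The R\'enyi entropy of order $r$ is
\begin{equation}
\cI_r(\cP)=\frac{\ln Z(r)}{1-r}\,,
\end{equation}
with $r=1$ and $r=\infty$ understood as limits. Consider a non--negative function
$\cH$ of finite distributions with the following properties.
\begin{enumerate}
\item $\cH$ is symmetric and is unchanged when an impossible outcome is added.
\item $\cH$ is Schur concave, i.e., it does not decrease under doubly stochastic
maps.
\item $\cH$ is additive for independent experiments.
\item $\cH(\frac12,\frac12)=\ln 2$.
\end{enumerate}
By results of Mu, Pomatto, Strack and Tamuz~\cite{MPST1} and of Gour and
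Tomamichel~\cite{GT}, there is then a probability measure $\kappa$ on $[0,\infty]$
such that
\begin{equation}\label{e:schur}
\cH(\cP)=\int \cI_r(\cP)\,d\kappa(r)\,.
\end{equation}
This formulation is Proposition~II.4 of Ref.~\cite{RHT}. A companion
theorem~\cite{MPST2} concerns statistics of bounded random variables that fix
constants, are additive for independent sums and are monotone under stochastic
dominance. They are the mixtures of the exponential means $a^{-1}\ln\mathbb{E}\,e^{aX}$,
$-\infty\le a\le\infty$. We use these results only for comparison, in
Section~\ref{s:concl}.

\section{Hybrid entropy: entropy of escort--averaged information}\label{s:hybrid}

Let $\varrho_k(t)=p_k^t/Z(t)$ be the escort distribution. The Acz\'el--Dar\'oczy
entropy~\cite{AD} is the escort mean of the elementary informations $-\ln p_k$,
\begin{equation}\label{e:AD}
\cE_t(\cP)=-\sum_k\varrho_k(t)\ln p_k=-\frac{d}{dt}\ln Z(t)\,.
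\end{equation}
Its $t$--derivative is minus a variance, so $\cE_t$ is non--increasing in $t$. It
extends continuously to $t=\pm\infty$, where it equals the smallest and the largest
elementary information, respectively. Integrating (\ref{e:AD}) gives
\begin{equation}\label{e:average}
\cI_r=\frac1{r-1}\int_1^r\cE_t\,dt\quad(0\le r<\infty,\ r\ne1)\,,\qquad
\cI_1=\cE_1\,,\qquad \cI_\infty=\cE_\infty\,.
\end{equation}

Write $\ln_q x=(x^{1-q}-1)/(1-q)$, with $\ln_1=\ln$, and
$x\oplus_q y=x+y+(1-q)xy$. Then $\ln_q(xy)=\ln_qx\oplus_q\ln_qy$. For $q>0$ the
Tsallis and hybrid entropies are
\begin{equation}
\cS_q=\ln_q e^{\cI_q}\,,\qquad \cD_q=\ln_q e^{\cE_q}\,.
\end{equation}
The chain rule postulated in Ref.~\cite{JA} is
\begin{equation}\label{e:chain}
\cD(A\cap B)=\cD(A)\oplus_q
f^{-1}\Big(\sum_k\varrho_k(q)\,f\big(\cD(B|A=A_k)\big)\Big)\,.
\end{equation}
Ili\'c and Stankovi\'c~\cite{IS1} showed that, for $q>0$ and continuous invertible
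$f$, this rule and the other Khinchin axioms have $\cS_q$ as their only normalized
solution. They later proposed a separate axiomatics for $\cD_q$~\cite{IS2}. The
classical characterization of $\cE_t$ assumes from the start that the entropy is
a weighted quasi--linear mean~\cite{AD}; see also Ref.~\cite{DP}.

We shall retain just one property of such a mean: it does not grow when the
largest of the averaged quantities is discarded. The largest elementary
information belongs to the least probable outcome, say the $n$th. The remaining
ones exceed those of the conditional distribution $\{p_k/(1-p_n)\}_{k<n}$ by the
constant $-\ln(1-p_n)$. This leads to axiom~4 below.

\section{Trimming axioms and solutions}\label{s:axioms}

Fix $q\in\R$. We consider real functions $\cD$ of finite distributions subject to
the following axioms.
\begin{enumerate}
\item For each $n$, $\cD$ is symmetric and continuous on the simplex $p_k\ge0$,
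$\sum_{k=1}^np_k=1$.

\item For each $n$, $\cD$ is maximal at the uniform distribution, and
$\cD(\frac12,\frac12)=\ln_q2$.

\item $\cD(A\cap B)=\cD(A)\oplus_q\cD(B)$ whenever $A$ and $B$ are independent.

\item (Trimming.) If $n\ge2$ and $p_1\ge\cdots\ge p_n>0$, then
\begin{equation}\label{e:trim}
\cD(p_1,\ldots,p_n)\ \ge\ \Big(\ln_q\frac1{1-p_n}\Big)\oplus_q
\cD\Big(\frac{p_1}{1-p_n},\ldots,\frac{p_{n-1}}{1-p_n}\Big)\,.
\end{equation}

\item $\cD(p_1,\ldots,p_n,0)=\cD(p_1,\ldots,p_n)$.
\end{enumerate}
Axiom~4 has a direct reading. The message that the least probable outcome did not
occur carries the information $\ln_q\frac1{1-p_n}$, and it must remove at least
that much uncertainty. The axioms mention no escort distribution and no averaging
formula.

The core of the solution is a theorem about additive entropies, in which
maximality is relaxed to a weaker bound.

\begin{theorem}\label{t:main}
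Let $\cH$ be a real symmetric function of finite distributions with all $p_k>0$.
The following are equivalent.
\begin{enumerate}
\item[(a)] $\cH$ is continuous for each $n$, is additive for independent
experiments, obeys (\ref{e:trim}) with $q=1$, and satisfies
$\cH(\cP)\le-\ln\min_kp_k$.
\item[(b)] There is a Borel probability measure $\mu$ on $[-\infty,\infty]$ such
that, for all $\cP$,
\begin{equation}\label{e:main}
\cH(\cP)=\int\cE_t(\cP)\,d\mu(t)\,.
\end{equation}
\end{enumerate}
The measure $\mu$ is unique. Hence the extreme points of the convex set described
by (a) are exactly the entropies $\cE_t$, $-\infty\le t\le\infty$.
\end{theorem}

\begin{theorem}\label{t:axioms}
A function $\cD$ satisfies axioms 1--5 if and only if
\begin{equation}\label{e:solution}
\cD(\cP)=\ln_q\exp\int\cE_t(\cP)\,d\mu(t)\,,
\end{equation}
where $\mu$ is a probability measure on $(0,\infty]$ with
\begin{equation}\label{e:cond}
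\mu\big((0,t]\big)\le t\quad\text{for all }t>0\,,\qquad
\lim_{t\downarrow0}\frac{\mu\big((0,t]\big)}{t}=0\,.
\end{equation}
The measure $\mu$ is unique.
\end{theorem}

For $q>0$, the uniform measure between $1$ and $q$ gives $\cS_q$, and the point
mass at $q$ gives $\cD_q$. The latter meets (\ref{e:cond}) exactly when $q\ge1$.
In that range a uniqueness theorem for $\cD_q$ is restored.

\begin{corollary}\label{c:coins}
Let $q\ge1$ and $\frac12<p<p'<1$. If $\cD$ satisfies axioms 1--5 and agrees with
$\cD_q$ on the two distributions $\{p,1-p\}$ and $\{p',1-p'\}$, then $\cD=\cD_q$
on all finite distributions.
\end{corollary}

\section{Steps in the proof}\label{s:proof}

The results of Section~\ref{s:renyi} rest on orders that are preserved when an
independent system is adjoined. Trimming is not of this kind. Trimming $A$ deletes
a whole row of outcomes of $A\cap B$, and these need not be the least probable
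ones. We therefore take a different route. We encode distributions by
polynomials, show that the entropy is a sum over their zeros, and prove that the
summand is harmonic. Steps 1--6 establish Theorem~\ref{t:main}. We begin by
assuming (a).

\paragraph{Step 1: from distributions to polynomials.}
To a non--empty list $a=(a_1,\ldots,a_n)$ of real numbers attach the distribution
$p_k=e^{a_k}/\sum_je^{a_j}$, and set
\begin{equation}\label{e:M}
M(a)=\ln\sum_ke^{a_k}-\cH(\cP)\,.
\end{equation}
For $\cH=\cE_t$ this is the exponentially weighted (Esscher) mean
\begin{equation}\label{e:Mt}
M_t(a)=\frac{\sum_ka_ke^{ta_k}}{\sum_ke^{ta_k}}\,,
\end{equation}
with $M_{-\infty}=\min$ and $M_\infty=\max$.

Additivity of $\cH$ says that $M$ takes the value $M(a)+M(b)$ on the list of all
sums $a_k+b_l$. It also gives $\cH(\{1\})=0$, so $M(a)=a_1$ when $n=1$. The
trimming inequality says that deleting a smallest entry does not decrease $M$.
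Repeated deletion gives $M(a)\le\max_ka_k$. The upper bound on $\cH$ says that
$M(a)\ge\min_ka_k$.

Fix $h>0$. For a non--zero polynomial $f=\sum_jn_jx^j$ with non--negative integer
coefficients, let $h\,\Phi(f)$ be the value of $M$ on the list that contains $n_j$
copies of $jh$ for each $j$. Then, for integers $c\ge0$,
\begin{gather}
\Phi(fg)=\Phi(f)+\Phi(g)\,,\label{e:P1}\\
0\le\Phi(f)\le\deg f\,,\label{e:P2}\\
\Phi(f+c)\le\Phi(f)\,.\label{e:P3}
\end{gather}
Positive constants have $\Phi=0$. The rule $\Phi(f/N)=\Phi(f)$ therefore extends
$\Phi$ consistently to non--negative rational coefficients, and
(\ref{e:P1})--(\ref{e:P3}) persist, now for rational $c\ge0$.

Call a real polynomial \emph{full} if all its coefficients, from the constant one
to the leading one, are strictly positive. Let $\cV$ be the set of real
polynomials that are strictly positive on $[0,\infty)$, and let $\cV_n$ consist of
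those of degree $n$. By P\'olya's theorem~\cite[Theorem~56]{HLP}, $V\in\cV$ if and
only if $(1+x)^mV$ is full for some $m$. In particular $\cV_n$ is open in
$\R^{n+1}$. For rational $V\in\cV$ define
\[
\Phi(V)=\Phi\big((1+x)^mV\big)-m\,\Phi(1+x)\,.
\]
This does not depend on the admissible $m$. It agrees with the earlier definition
where both apply, and it satisfies (\ref{e:P1}).

\paragraph{Step 2: changing the constant term.}
Let $g\neq0$ have non--negative rational coefficients and let $c>0$ be rational.
Applying (\ref{e:P1}) and (\ref{e:P3}) to the identity $(g+c)^2=g(g+2c)+c^2$ gives
\begin{equation}\label{e:convex}
2\,\Phi(g+c)\le\Phi(g)+\Phi(g+2c)\,.
\end{equation}
Now let $f$ be non--constant, with non--negative rational coefficients and
$f(0)>0$. Put $J=\lfloor f(0)/c\rfloor$ and
\[
d_j=\Phi(f-jc)-\Phi\big(f-(j-1)c\big)\,,\qquad 0\le j\le J\,.
\]
By (\ref{e:P3}) and (\ref{e:convex}) we have $0\le d_0\le\cdots\le d_J$. The sum
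of the $d_j$ telescopes and is at most $\deg f$ by (\ref{e:P2}). Thus
$d_0\le\deg f/(J+1)$, and so
\begin{equation}\label{e:const}
0\le\Phi(f)-\Phi(f+c)\le\frac{c\,\deg f}{f(0)}\,.
\end{equation}
For constant $f$ this holds trivially.

\paragraph{Step 3: changing all coefficients.}
Let $\|\cdot\|$ denote the largest absolute value of a coefficient. Suppose that
$W$ is rational and full, with all coefficients at least $w>0$, and that $R$ is
rational with $\deg R\le k$. We claim that for small $\|R\|$ the polynomial
$(1+x)^kW+R$ is full and
\begin{equation}\label{e:horner}
\Phi\big((1+x)^kW+R\big)=k\,\Phi(1+x)+\Phi(W)+O(\|R\|)\,.
\end{equation}
The required smallness and the implied constant depend only on $k$, $w$ and
$\deg W$.

To see this, write $R=\sum_{j=0}^kc_j(1+x)^j$. The $c_j$ are rational and
$O(\|R\|)$. Define
\[
T_k=W+c_k\,,\qquad T_j=(1+x)\,T_{j+1}+c_j\quad(0\le j<k)\,,
\]
so that $T_0=(1+x)^kW+R$. Each $T_j$ differs from $(1+x)^{k-j}W$ by a polynomial
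of degree at most $k-j$ and norm $O(\|R\|)$. For small $\|R\|$ it is therefore
full, with all coefficients at least $w/2$. Whatever the signs of the $c_j$,
Eq.~(\ref{e:const}) now gives
\[
\Phi(T_k)=\Phi(W)+O(|c_k|)\,,\qquad
\Phi(T_j)=\Phi(1+x)+\Phi(T_{j+1})+O(|c_j|)\,.
\]
Summing these relations proves (\ref{e:horner}).

Next take any point of $\cV_n$, $n\geq1$. Choose $m$ and a compact neighbourhood
$U\subset\cV_n$ of the point such that $(1+x)^mV$ is full for all $V\in U$. Let
$V,\tilde V\in U$ be rational, and put $\varepsilon=\|\tilde V-V\|$. Division with
remainder gives
\[
(1+x)^{m+n}(\tilde V-V)=SV+R\,,\qquad \deg S\le m+n\,,\quad\deg R<n\,.
\]
The leading coefficient of $V$ is bounded away from zero on $U$. Hence $S$ and $R$
are rational with norms $O(\varepsilon)$, uniformly on $U$. Rearranging, we get
\begin{equation}\label{e:division}
(1+x)^n\big[(1+x)^m\tilde V\big]-R=\big[(1+x)^{m+n}+S\big]\,V\,.
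\end{equation}
Apply (\ref{e:horner}) to the left side with $k=n$ and $W=(1+x)^m\tilde V$. Apply
it to the bracket on the right with $k=m+n$ and $W=1$. The terms
$(m+n)\Phi(1+x)$ cancel, and for small $\varepsilon$ we are left with
\begin{equation}\label{e:lip}
\Phi(\tilde V)-\Phi(V)=O(\|\tilde V-V\|)\,,
\end{equation}
uniformly on $U$.

It follows that $\Phi$ extends to a locally Lipschitz function of the real
coefficients on each $\cV_n$. By continuity, (\ref{e:P1}) holds throughout $\cV$.
Likewise (\ref{e:P2}) and (\ref{e:P3}) hold for all $f\in\cV$ with non--negative
coefficients and all real $c\ge0$.

\paragraph{Step 4: a harmonic function of the zeros.}
On $\Omega=\mathbb{C}\setminus[0,\infty)$ define
\[
\phi(z)=\tfrac12\,\Phi\big((x-z)(x-\bar z)\big)\,.
\]
This function is continuous and $\phi(\bar z)=\phi(z)$. If $V\in\cV_n$ has zeros
$z_1,\ldots,z_n$, then $V^2$ is a positive multiple of
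$\prod_j(x-z_j)(x-\bar z_j)$. Hence
\begin{equation}\label{e:zeros}
\Phi(V)=\sum_{j=1}^n\phi(z_j)\,.
\end{equation}

A change of order $\varepsilon^3$ in the coefficients can move a triple zero by
$\varepsilon$, and this makes (\ref{e:lip}) very restrictive. Let
$\omega=e^{2\pi i/3}$. For $z\in\Omega$ and small $\varepsilon>0$ the polynomial
\[
\big((x-z)^3-\varepsilon^3\big)\big((x-\bar z)^3-\varepsilon^3\big)
\]
belongs to $\cV_6$. Its zeros are the points $z+\varepsilon\omega^j$ and their
conjugates. Comparing it with the case $\varepsilon=0$, we obtain from
(\ref{e:lip}) and (\ref{e:zeros})
\begin{equation}\label{e:triple}
\sum_{j=0}^2\phi(z+\varepsilon\omega^j)-3\phi(z)=O(\varepsilon^3)\,,
\end{equation}
uniformly on compact subsets of $\Omega$. For a smooth test function $\chi$ with
compact support in $\Omega$, Taylor's formula gives
\[
\sum_{j=0}^2\chi(z-\varepsilon\omega^j)-3\chi(z)
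=\tfrac34\,\varepsilon^2\Delta\chi(z)+O(\varepsilon^3)\,.
\]
Integrate (\ref{e:triple}) against $\chi$, transfer the shifts to $\chi$, divide
by $\varepsilon^2$ and let $\varepsilon\to0$. The result is
$\int\phi\,\Delta\chi=0$. By Weyl's lemma, $\phi$ is harmonic in $\Omega$.

\paragraph{Step 5: the mixing measure.}
The function $\psi(u,v)=\phi(-e^{u+iv})$ is harmonic in the strip $|v|<\pi$ and
even in $v$. It is bounded on every narrower strip $|v|\le b<\pi$. Indeed, choose
$m$ such that $(1+x)^m(x^2+2x\cos b+1)$ is full. Since $\cos v\ge\cos b$, a
rescaling of $x$ shows that
\[
(x+e^u)^m\,\big(x^2+2xe^u\cos v+e^{2u}\big)
\]
is full for all $u$ and all $|v|\le b$. Then (\ref{e:P1}) and (\ref{e:P2}) give
$-m\le2\psi(u,v)\le m+2$.

For $N\ge1$ the zeros of $x^N+e^{Nu}$ are $-e^{u+iv_j}$, where
$v_j=\pi(2j+1-N)/N$ and $0\le j<N$. Put
\begin{equation}
G_N(u)=\frac1N\,\Phi\big(x^N+e^{Nu}\big)=\frac1N\sum_{j=0}^{N-1}\psi(u,v_j)\,.
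\end{equation}
By (\ref{e:P2}) and (\ref{e:P3}), $G_N$ is non--increasing with values in $[0,1]$.

Choose $b$ with $\max_j|v_j|<b<\pi$. For a bounded harmonic function that is even
in $v$, the Poisson formula for a strip~\cite{Wi} reads
\[
\psi(\cdot,v)=K_v*\psi(\cdot,b)\,,\qquad
\widehat K_v(\xi)=\frac{\cosh v\xi}{\cosh b\xi}\,,\qquad |v|<b\,.
\]
Here $K_v$ is integrable and $\widehat K(\xi)=\int K(u)e^{-i\xi u}du$. Introduce
the logistic probability densities
\[
\lambda_N(u)=\frac{Ne^{Nu}}{(1+e^{Nu})^2}\,,\qquad
\widehat\lambda_N(\xi)=\frac{\pi\xi/N}{\sinh(\pi\xi/N)}\,.
\]
Summing a geometric series gives
$\sum_j\cosh v_j\xi=\sinh(\pi\xi)/\sinh(\pi\xi/N)$. A comparison of Fourier
transforms then shows that $\lambda_1*\frac1N\sum_jK_{v_j}=\lambda_N*K_0$.
Convolving with $\psi(\cdot,b)$, we find
\begin{equation}\label{e:swap}
\lambda_1*G_N=\lambda_N*G_1\,.
\end{equation}

By Helly's selection theorem, a subsequence of the $G_N$ converges pointwise to a
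non--increasing function $G$ with values in $[0,1]$. There is a probability
measure $\nu$ on $[-\infty,\infty]$ with $G(u)=\nu((u,\infty])$ for almost all
$u$. Along the subsequence the left side of (\ref{e:swap}) tends to
$\lambda_1*G$. The right side tends to $G_1$, because $G_1$ is bounded and
continuous. Therefore
\[
\phi(-e^u)=G_1(u)=(\lambda_1*G)(u)=\int\frac{e^s}{e^s+e^u}\,d\nu(s)\,,
\]
where integrands at $s=\pm\infty$ are understood as limits. This proves
\begin{equation}\label{e:phi}
\phi(z)=\int\mathrm{Re}\,\frac{e^s}{e^s-z}\,d\nu(s)
\end{equation}
on the negative real axis.

The difference of the two sides of (\ref{e:phi}) is harmonic in $\Omega$. It
vanishes on the negative axis and is invariant under conjugation, so its gradient
vanishes there too. Its derivative $\partial/\partial z$ is holomorphic and must
then vanish identically. Hence (\ref{e:phi}) holds in all of $\Omega$. Inserting
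it in (\ref{e:zeros}), we get
\begin{equation}\label{e:poly}
\Phi(V)=\int\frac{e^s\,V'(e^s)}{V(e^s)}\,d\nu(s)\,,\qquad V\in\cV\,.
\end{equation}

\paragraph{Step 6: completion of Theorem~\ref{t:main}.}
Let $\mu_h$ be the image of $\nu$ under $t=s/h$. Eq.~(\ref{e:poly}) says that
$M(a)=\int M_t(a)\,d\mu_h(t)$ for every list in $h\mathbb{Z}$ whose smallest entry
is $0$. Adding a constant to all entries adds that constant to both sides, so the
formula holds for every list in $h\mathbb{Z}$.

Take $h=2^{-j}$, and let $\mu$ be a weak limit point of the $\mu_h$ on the compact
space $[-\infty,\infty]$ as $j\to\infty$. Since $M_t(a)$ is continuous in $t$, we
obtain $M(a)=\int M_t(a)\,d\mu(t)$ for all lists of dyadic rationals. Both sides
are continuous in $a$, so the equality holds for all lists. This is
(\ref{e:main}). The continuity of $\cH$ has been used only at this point.

Conversely, each $M_t$ is continuous, additive and at least $\min_ka_k$. For
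finite $t$ it is a weighted average, and deleting an entry does not affect the
relative weights of the others. So it cannot decrease when a smallest entry is
deleted. The same is true of $\min$ and $\max$. These properties survive
integration over $t$, continuity by dominated convergence. Thus (b) implies (a).

For uniqueness, let $\sigma$ be a finite signed measure with
$\int\cE_t(\cP)\,d\sigma(t)=0$ for all $\cP$. The fair coin shows that $\sigma$
has total mass zero, and so $\int M_t(a)\,d\sigma(t)=0$ for every list. A list of
$k$ ones and $l$ zeros gives
\begin{equation}\label{e:unique}
\int\frac{e^t}{e^t+e^u}\,d\sigma(t)=0
\end{equation}
for $e^u=l/k$, and hence for all real $u$. Differentiating in $u$, we get
$\lambda_1*(\sigma|_\R)=0$. Since $\widehat\lambda_1$ has no zeros,
$\sigma|_\R=0$. Now (\ref{e:unique}) gives $\sigma(\{\infty\})=0$, and the total
mass gives $\sigma(\{-\infty\})=0$.

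The map $\mu\mapsto\cH$ is therefore an affine bijection, and the extreme points
correspond to the point masses. \qed

\paragraph{Step 7: proof of Theorem~\ref{t:axioms}.}
Let $\cD$ satisfy axioms 1--5. Axiom~3, applied to a fair coin and a trivial
experiment, gives $\cD(\{1\})=0$. Since
$(\ln_qy)\oplus_qx=\ln_qy+y^{1-q}x$, axioms 4 and 5 give $\cD\ge0$ by induction on
$n$. Axioms 2, 3 and 5 give $\cD(\cP)\le\ln_q2^j$ whenever $n\le2^j$. We may thus
write $\cD=\ln_qe^{\cH}$ with a real $\cH$. For a function of this form, the
axioms for $\cD$ are equivalent to the axioms with $q=1$ for $\cH$.

Let $L(n)$ be the value of $\cH$ at the uniform distribution on $n$ outcomes. It
is non--decreasing, with $L(mn)=L(m)+L(n)$ and $L(2)=\ln2$. Enclosing $n^k$
between consecutive powers of $2$ and letting $k\to\infty$ gives $L(n)=\ln n$.
For strictly positive $\cP$ it follows that
$\cH(\cP)\le\ln n\le-\ln\min_kp_k$. Theorem~\ref{t:main} now supplies a unique
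$\mu$. Put $F(t)=\mu([-\infty,t])$.

\emph{Necessity of (\ref{e:cond}).} For $y>0$ let $\cP_y$ be the coin whose
probabilities are proportional to $1$ and $e^{-y}$. Then
\begin{equation}\label{e:coin}
\cE_t(\cP_y)=\ln(1+e^{-y})+\frac{y}{1+e^{ty}}\,,
\end{equation}
so that $\cH(\cP_y)\ge yF(1/y)/(1+e)$. By axioms 1 and 5, $\cH(\cP_y)\to0$ as
$y\to\infty$. Hence $F(t)=o(t)$ as $t\downarrow0$. In particular $\mu$ is carried
by $(0,\infty]$.

Next fix $s>0$. Consider $N+1$ outcomes, one of weight $1$ and $N$ of weight
$N^{-1/s}$. The normalized distribution satisfies
\[
\cE_t\ \ge\ \frac{\ln N}{s}\cdot\frac{N^{1-t/s}}{1+N^{1-t/s}}\,,
\]
while $\cH\le\ln(N+1)$. Integrate, divide by $\ln N$ and let $N\to\infty$. Fatou's
lemma gives $\mu((0,s))\le s$. Letting $s\downarrow t$ yields $F(t)\le t$.

\emph{Continuity on the closed simplex.} Let $\mu$ be any probability measure on
$(0,\infty]$ that obeys (\ref{e:cond}). For $0<t\le\infty$ the entropy $\cE_t$ is
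continuous on the closed simplex. With $y_k=\ln(\max_jp_j/p_k)$ we have
\[
0\le\cE_t(\cP)\le\ln n+\sum_ky_k\,e^{-ty_k}\,.
\]
For $t>\delta>0$ this is at most $\ln n+n/\delta$. The integral of $\cE_t$ over
$(\delta,\infty]$ is therefore continuous in $\cP$. Put
$\eta(\delta)=\sup_{0<s\le\delta}F(s)/s$. For $y>0$,
\[
\int_{(0,\delta]}y\,e^{-ty}\,d\mu(t)
=\int_0^\infty y^2e^{-sy}F\big(\min(s,\delta)\big)\,ds
\le\eta(\delta)\int_0^\infty y^2s\,e^{-sy}\,ds=\eta(\delta)\,.
\]
The integral of $\cE_t$ over $(0,\delta]$ is thus at most
$F(\delta)\ln n+n\,\eta(\delta)$. This bound is independent of $\cP$ and tends to
zero with $\delta$. So $\int\cE_t\,d\mu$ is continuous on the closed simplex. For
a solution of the axioms, it follows that (\ref{e:solution}) also holds when some
$p_k$ vanish.

\emph{Sufficiency of (\ref{e:cond}).} Axiom~1 has just been checked, axiom~5 is
clear, and axioms 3 and 4 follow from Theorem~\ref{t:main}. The inequality
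$F(t)\le t$ means that $\mu$ stochastically dominates the uniform law on $(0,1)$.
Since $\cE_t$ is non--increasing in $t$,
\[
\int\cE_t\,d\mu(t)\le\int_0^1\cE_t\,dt=\ln Z(0)\le\ln n\,.
\]
At the uniform distribution every $\cE_t$ equals $\ln n$. This proves axiom~2.
\qed

\paragraph{Step 8: proof of Corollary~\ref{c:coins}.}
The two coins are $\cP_{2\alpha}$ and $\cP_{2\beta}$ for some $0<\alpha<\beta$. By
(\ref{e:coin}), agreement with $\cD_q$ means that
\[
\int\tanh(\alpha t)\,d\mu(t)=\tanh(\alpha q)\,,\qquad
\int\tanh(\beta t)\,d\mu(t)=\tanh(\beta q)\,.
\]
Define a continuous function $g$ on $[0,1]$ by $g(\tanh\alpha t)=\tanh\beta t$,
$0\le t\le\infty$. Its slope
$\beta\cosh^2(\alpha t)/(\alpha\cosh^2(\beta t))$ decreases strictly with $t$, so
$g$ is strictly concave. The two equations state that Jensen's inequality for $g$
is an equality. Hence $\tanh\alpha t$ is $\mu$--almost surely constant, and $\mu$
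is the point mass at $q$. \qed

\section{Conclusions and outlooks}\label{s:concl}

Under the hypotheses of Theorem~\ref{t:main}, escort distributions are a
consequence of the axioms. The only freedom left is a probability distribution
for the escort order, and the hybrid entropies correspond to a sharp order.

The measure $\mu$ also shows where the class of Section~\ref{s:renyi} sits. Let
$\mu^{(r)}$ be the uniform law between $1$ and $r$, with $\mu^{(1)}$ and
$\mu^{(\infty)}$ the point masses at $1$ and $\infty$. Combine (\ref{e:schur})
and (\ref{e:average}) with the uniqueness of $\mu$ and the Schur concavity of
$\cI_r$. It follows that a solution of axioms 1--5 is Schur concave for all $n$
exactly when $\mu$ is a mixture of the $\mu^{(r)}$. By Khinchin's description of
unimodal laws, this means that the part of $\mu$ on $(0,\infty)$ is unimodal with
mode~$1$. A similar relation between mixed Esscher and mixed exponential premiums
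is known in insurance mathematics~\cite{GKLT}.

In particular $\cD_q$ is not Schur concave for all $n$ when $q>1$. For $0<q<1$ it
violates even maximality once $n$ is large, so the range $q\ge\frac12$ stated in
Refs.~\cite{JK1,JK2} is not valid for all $n$. For example,
$\cP=\{\frac12,\frac18,\frac18,\frac18,\frac18\}$ has
$\cE_{1/2}=\frac73\ln2>\ln5$. For a single order, the dependence on $n$ was
already studied by Stolarsky~\cite{St} and Clausing~\cite{Cl}.

In terms of $M$, Theorem~\ref{t:main} characterizes the mixtures of Esscher means
of finite lists. Gerber and Goovaerts~\cite{GG} obtained such mixtures by
postulating monotonicity with respect to all Esscher means at once. Here these
means do not appear in the hypotheses. The stochastic monotonicity assumed in
Ref.~\cite{MPST2}, together with additivity and normalization, implies our
continuity, our bound and the trimming inequality. On finite lists our hypotheses
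are strictly weaker, since they admit every $M_t$.

Neither trimming nor continuity can be omitted from Theorem~\ref{t:main}. The
entropy $\cE_2-\cE_3+\cE_4$ lies between $\cE_4$ and $\cE_2$, so it obeys axioms
1, 2, 3 and 5 with $q=1$. It even lies between the smallest and the largest
elementary information. By the uniqueness argument for signed measures it is
nevertheless not of the form (\ref{e:main}). As for continuity, replace the
weights $e^{ta_k}$ in (\ref{e:Mt}) by $e^{\gamma(a_k)}$, where $\gamma$ is a
discontinuous solution of Cauchy's equation. The resulting entropy is
discontinuous and has all the other properties in (a).

We have not determined the general solution without the bound
$\cH\le-\ln\min_kp_k$, which enters Steps 2 and 5. It would also be interesting to
know whether trimming leads to a similar classification for probability
densities, where the polynomial encoding is not available.

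\end{document}
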